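\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{props}[thm]{Proposition}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A geometric characterisation of the min-power centre for every path loss exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster-head serving $n$ radio transmitters is best placed at their min-power centre, the point that minimises the sum of the $\alpha$-th powers of its distances to the transmitters plus the largest of these powers. For $\alpha=2$ in the plane, Brazil, Ras and Thomas showed that this is the point where a face of a shrunken farthest point Delaunay triangulation meets its dual Voronoi face. We extend their theorem to every $\alpha>1$, to more general strictly convex costs, and to every dimension. The shrunken triangulation is replaced by a curved one, which we prove is always a homeomorphic copy of the original. For $1<\alpha\leq 6$ such a copy can be described by a closed formula. For fixed $\alpha$ and fixed dimension we also give a deterministic $O(n)$ algorithm that locates the centre to any fixed inverse polynomial precision, and exactly when $\alpha$ is an even integer. It does not need the convex hull of the transmitters.\\

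\noindent\textbf{Keywords}: {\small range assignment, min-power centre, path loss exponent, farthest point Delaunay triangulations, prune and search}
\end{abstract}

\section{Introduction}
The power that a radio transmitter needs in order to reach a receiver at distance $r$ is usually modelled as $r^\alpha$. The \textit{path loss exponent} $\alpha$ equals $2$ in free space, but terrain and buildings change it, and values up to $4$ or beyond are common. Suppose that transmitters at $x_1,\dots,x_n$ exchange data directly with a cluster-head at $s$. Each transmitter has to reach $s$, and $s$ has to reach the farthest transmitter, so the network consumes
$$\sum_{i=1}^n\|s-x_i\|^\alpha+\max_i\|s-x_i\|^\alpha .$$
The minimiser $s^*$ of this function is the \textit{min-power centre}.

The geometry of this point was worked out for $\alpha=2$ in the plane by Brazil, Ras and Thomas \cite{brt}. Let $A$ be the contraction towards the centroid with ratio $1/(n+1)$. Their main theorem states that $s=s^*$ exactly when, for some face $D$ of the farthest point Delaunay triangulation, $s$ lies both in the relative interior of $AD$ and in the Voronoi face dual to $D$. They deduce an algorithm that takes $O(n\log n)$ time, or $O(n)$ time once the convex hull is known. For $\alpha\neq2$ they give a reformulation in which the transmitters are moved according to the candidate point, and they use it to treat concyclic transmitters. They also point out that a simple counterpart of the Delaunay triangulation is lacking for these exponents.

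The other geometric work that we know of is also quadratic. Ohsawa \cite{ohs} describes the trade-off between the sum and the maximum of the squared distances, and this is extended to ordered median objectives in \cite{oopt}. Brazil, Ras, Swanepoel and Thomas \cite{brst} bound the loss incurred by using the centroid in place of $s^*$. For other exponents one may turn to general convex optimisation. In fixed dimension, cutting plane methods reach precision $\varepsilon$ in $O(n\log(n/\varepsilon))$ time. Some related minisum problems can be approximated in $O(n+\mathrm{poly}(\log n,1/\varepsilon))$ time \cite{har}, but such a bound is linear only while $1/\varepsilon$ is at most a small power of $n$.

In this paper we supply the missing dual structure. For every $\alpha>1$ and every dimension we define a map $A$ on the convex hull of the transmitters, prove that it is a homeomorphism onto its image, and show that the theorem of \cite{brt} holds for it. For $\alpha=2$ it is the contraction above. The construction also allows each node to have its own strictly convex cost. On the computational side, we locate $s^*$ to within $n^{-K}$ times the diameter in $O(n)$ time, for all fixed $\alpha$, $K$ and dimension. For $\alpha>2$ and variable $K$ the time is $O(n\log K)$, compared with $O(Kn\log n)$ for cutting planes.

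Section \ref{secDef} contains the definitions and the optimality condition. In Section \ref{secGeo} we construct the curved triangulation and prove the main theorem, Theorem \ref{mainT}. Section \ref{secClosed} gives the closed formula for $\alpha\leq6$, and Section \ref{secAlg} gives the algorithm. Section \ref{secMany} extends the algorithm to a fixed number of cluster-heads.

\section{Definitions and optimality conditions}\label{secDef}
Let $X=(x_1,\dots,x_n)$ be a family of \textit{nodes} in $\RR^d$. Nodes may coincide, but they are not all equal. Let $\Omega=\conv(X)$, let $\Delta$ be the diameter of $X$, and let $R(s)=\max_i\|s-x_i\|$. The function $R$ is convex and $1$-Lipschitz, it is at least $\Delta/2$ everywhere, and
\begin{equation}\label{eqR}
\|z-p\|\leq R(z)\qquad\text{for all }z\in\RR^d,\ p\in\Omega.
\end{equation}

\noindent\textbf{Definition:} A \textit{cost function} is a continuously differentiable function $c:[0,\infty)\to\RR$ such that $c'(0)=0$ and $c'$ is strictly increasing. Given cost functions $c_0,c_1,\dots,c_n$, put
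$$F(s)=\sum_{i=1}^nc_i(\|s-x_i\|),\qquad P(s)=F(s)+c_0(R(s)).$$
A \textit{min-power centre} of $X$ is a point $s^*$ minimising $P$.\\

The problem of the introduction is the case $c_i(r)=r^\alpha$ with $\alpha>1$. Positive weights on the nodes and on the maximum are also covered.

\begin{lem}\label{lemBasic}
The min-power centre exists and is unique. The function $F$ is continuously differentiable and has a unique minimiser, which lies in $\Omega$.
\end{lem}
\begin{pf}
A cost function $c$ is strictly increasing, strictly convex and unbounded. Hence $c(\|s-x\|)$ is strictly convex in $s$ and tends to infinity with $\|s\|$, and the same is true of $F$ and $P$. The gradient of $c(\|s-x\|)$ is $c'(r)(s-x)/r$ when $r=\|s-x\|>0$ and is $0$ at $s=x$, so it is continuous. The equation $\nabla F(s)=0$ expresses $s$ as a convex combination of nodes.
\end{pf}

We call the minimiser of $F$ the \textit{generalised Fermat-Weber point} of $X$. Write
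$$w(r)=c_0'(r)/r\quad(r>0),\qquad D(s)=\conv\{x_j:\|s-x_j\|=R(s)\}.$$
The next lemma is a form of the Karush-Kuhn-Tucker conditions of \cite{brt}.

\begin{lem}\label{lemKKT}
We have $s=s^*$ if and only if $\nabla F(s)=w(R(s))(y-s)$ for some $y\in D(s)$.
\end{lem}
\begin{pf}
The function $P$ is the maximum of the differentiable convex functions $F(s)+c_0(\|s-x_j\|)$. It is minimal at $s$ exactly when $0$ lies in the convex hull of the gradients of those functions that attain the maximum. These gradients are $\nabla F(s)+w(R(s))(s-x_j)$, where $\|s-x_j\|=R(s)$.
\end{pf}

The polytopes $D(s)$, $s\in\RR^d$, are the projections of the upper faces of the convex hull of the points $(x_j,\|x_j\|^2)$. They form a polyhedral subdivision of $\Omega$ whose vertices are the extreme points of $\Omega$ (see \cite{es}). This is the \textit{farthest point Delaunay subdivision}. Let $\mathcal{D}$ be either this subdivision or any triangulation that refines it without new vertices. For a face $D$ of $\mathcal{D}$, the dual face of the \textit{farthest point Voronoi diagram} is
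$$V_D=\{s:\|s-x\|=R(s)\text{ for every vertex }x\text{ of }D\}.$$
We write $\inte(D)$ for the relative interior of $D$. The sets $\inte(D)$ partition $\Omega$.

\begin{lem}\label{lemDual}
Let $y\in\inte(D)$. Then $y\in D(s)$ if and only if $s\in V_D$.
\end{lem}
\begin{pf}
If $s\in V_D$ then $D\subseteq D(s)$. Conversely, $D(s)$ is a union of faces of $\mathcal{D}$, so if it contains $y$ then it contains $D$. A vertex of $D$ is an extreme point of $\Omega$, so it can lie in $D(s)$ only if it is itself a farthest node from $s$.
\end{pf}

\section{The geometry of general costs}\label{secGeo}
When $\alpha=2$ the factor $w(R(s))$ in Lemma \ref{lemKKT} is constant, and solving for $s$ in terms of $y$ gives the contraction of \cite{brt}. In general one point $y$ can give several solutions $s$, as we show in Section \ref{secClosed}. However, the factor only matters when $y\in D(s)$. We therefore replace $R(s)$ by a radius that agrees with it in this case and has better monotonicity properties elsewhere.\\

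\noindent\textbf{Definition:} For $y\in\RR^d$ and $t\geq0$, the \textit{exclusion radius} is
$$\psi(y,t)=\min\{R(z):\|z-y\|\geq t\}.$$

Thus $\psi(y,t)$ is the radius of the smallest ball that covers $X$ and whose centre avoids the open ball of radius $t$ about $y$. It depends on $\Omega$ but not on the costs. Centre problems with forbidden regions have been studied in their own right; see for instance \cite{hsg}.

\begin{lem}\label{lemPsi}
The function $\psi$ is positive and continuous. If $y\in D(s)$ then $\psi(y,\|s-y\|)=R(s)$.
\end{lem}
\begin{pf}
Clearly $\psi\geq\Delta/2$. A point that is feasible for $(y,t)$ becomes feasible for $(y',t')$ after a translation by $y'-y$ and a radial move of length at most $|t-t'|$. Continuity follows because $R$ is $1$-Lipschitz.

Now let $y=\sum\lambda_jx_j$ be a convex combination of nodes farthest from $s$. For every $z$,
$$R(z)^2\geq\sum\lambda_j\|z-x_j\|^2=\|z-y\|^2+\sum\lambda_j\|y-x_j\|^2,$$
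with equality at $z=s$. Hence $\|z-y\|\geq\|s-y\|$ implies $R(z)\geq R(s)$.
\end{pf}

Define $\mu(y,t)=t\,w(\psi(y,t))$. The key fact is that $\mu$, viewed as a function of the ball with centre $y$ and radius $t$, increases when the ball is dilated about any of its points that lies in $\Omega$.

\begin{lem}\label{lemDil}
Let $t>0$ and $\kappa>1$, and let $p\in\Omega$ satisfy $\|p-y\|\leq t$. Put $y'=p+\kappa(y-p)$ and $t'=\kappa t$. Then
$$\psi(y,t)\leq\psi(y',t')\leq\kappa\,\psi(y,t)\qquad\text{and}\qquad\mu(y,t)<\mu(y',t').$$
\end{lem}
\begin{pf}
Since $\|y'-y\|\leq t'-t$, every $z$ with $\|z-y'\|\geq t'$ satisfies $\|z-y\|\geq t$. This gives the first inequality. For the second, let $z$ attain $\psi(y,t)$ and put $z'=p+\kappa(z-p)$. Then $\|z'-y'\|=\kappa\|z-y\|\geq t'$, and by (\ref{eqR}),
$$R(z')\leq R(z)+(\kappa-1)\|z-p\|\leq\kappa R(z).$$

Finally, write $\mu=(t/\psi)\,c_0'(\psi)$. We have shown that neither $t/\psi$ nor $\psi$ decreases under the dilation. Their product $t$ increases strictly, so at least one of them increases strictly. Since $c_0'$ is positive and strictly increasing on $(0,\infty)$, the value of $\mu$ increases strictly.
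\end{pf}

We use this lemma twice, first with $p$ at the centre of the ball and then with $p$ on its boundary. Let $y\in\Omega$ and take $p=y$. Then $\mu(y,\cdot)$ is continuous, vanishes at $0$ and is strictly increasing. Therefore
$$c_y(r)=\int_0^r\mu(y,t)\,dt$$
is a cost function.\\

\noindent\textbf{Definition:} For $y\in\Omega$, let $A(y)$ be the generalised Fermat-Weber point of $X$ together with one extra node at $y$ of cost $c_y$. That is,
$$A(y)=\underset{s}{\mathrm{arg\,min}}\,\{F(s)+c_y(\|s-y\|)\}.$$

By Lemma \ref{lemBasic}, applied to the enlarged family, $A(y)$ is well defined and lies in $\Omega$. Moreover,
\begin{equation}\label{eqA}
s=A(y)\quad\Longleftrightarrow\quad\nabla F(s)=w\bigl(\psi(y,\|s-y\|)\bigr)(y-s).
\end{equation}
The definition makes no reference to $s^*$. If all the costs are $r^2$ then also $c_y(r)=r^2$, and $A(y)=(y+\sum x_i)/(n+1)$. The main theorem of \cite{brt} is therefore the planar quadratic case of the following result.

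\begin{thm}\label{mainT}
In every dimension, and for all cost functions $c_0,\dots,c_n$, the following statements hold.
\begin{enumerate}
\item The map $A$ is a homeomorphism from $\Omega$ onto a subset of $\Omega$. In particular, the curved faces $A(D)$, $D\in\mathcal{D}$, form a cell complex isomorphic to $\mathcal{D}$.
\item A point $s$ is the min-power centre of $X$ if and only if $s\in A(\inte(D))\cap V_D$ for some face $D$ of $\mathcal{D}$.
\item This intersection is non-empty for exactly one face $D$.
\end{enumerate}
\end{thm}
\begin{pf}
Let $y_k\to y$ in $\Omega$. The points $A(y_k)$ lie in the compact set $\Omega$. Both sides of the equation in (\ref{eqA}) are continuous in $(s,y)$, so every limit point of $A(y_k)$ equals $A(y)$. Thus $A$ is continuous.

Suppose that $A(y)=A(y')=s$. If $\nabla F(s)=0$ then (\ref{eqA}) gives $y=s=y'$. Otherwise let $u$ be the unit vector in the direction of $\nabla F(s)$. By (\ref{eqA}) we have $y=s+tu$ and $y'=s+t'u$ for some $t,t'>0$, and
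$$\mu(y,t)=\|\nabla F(s)\|=\mu(y',t').$$
If, say, $t<t'$, this contradicts Lemma \ref{lemDil} with $p=s\in\Omega$ and $\kappa=t'/t$. Hence $y=y'$. A continuous injection on a compact set is a homeomorphism onto its image, which proves the first statement.

Now let $s=s^*$, and let $y\in D(s)$ be given by Lemma \ref{lemKKT}. By Lemma \ref{lemPsi} and (\ref{eqA}) we have $s=A(y)$. If $D$ is the face with $y\in\inte(D)$, then $s\in V_D$ by Lemma \ref{lemDual}. Conversely, suppose that $s=A(y)$ with $y\in\inte(D)$, and that $s\in V_D$. Then $y\in D(s)$, so Lemma \ref{lemPsi} turns (\ref{eqA}) into the condition of Lemma \ref{lemKKT}. Hence $s=s^*$.

Finally, a face with a non-empty intersection must have the single point $A^{-1}(s^*)$ in its relative interior, and there is only one such face.
\end{pf}

By (\ref{eqA}), the only fixed point of $A$ is the generalised Fermat-Weber point of $X$, which thus takes over the role of the centroid. The first statement of the theorem cannot be extended to $\alpha=1$. In that case $c_y'(t)=t/\psi(y,t)\leq1$ by (\ref{eqR}), so $A$ is constant if, for example, four out of five nodes coincide.

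\section{A closed formula for $1<\alpha\leq6$}\label{secClosed}
From now on all costs are $r^\alpha$. For the exponents of practical interest we can do without the exclusion radius. Put $\beta=\alpha-2$ and
$$T(s)=s+\frac{\nabla F(s)}{\alpha R(s)^\beta}=s+\sum_{i:\,x_i\neq s}\left(\frac{\|s-x_i\|}{R(s)}\right)^{\beta}(s-x_i).$$
This map is continuous, and Lemma \ref{lemKKT} says that $s=s^*$ if and only if $T(s)\in D(s)$.

\begin{props}\label{propClosed}
Let $1<\alpha\leq6$. For each $y\in\Omega$ the equation $T(s)=y$ has exactly one solution $s=\widehat A(y)$, and Theorem \ref{mainT} holds with $\widehat A$ in place of $A$.
\end{props}
\begin{pf}
For $r\in[\Delta/2,\Delta]$ let $s_r$ minimise $F(s)+\frac\alpha2r^\beta\|s-y\|^2$. Then $s_r\in\Omega$, so $R(s_r)\in[\Delta/2,\Delta]$. The compactness argument used for $A$ shows that $s_r$ is continuous in $r$. Hence $R(s_r)=r$ for some $r$, and for this $r$ we have $T(s_r)=y$.

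To prove uniqueness we restrict to an arbitrary line $s=s_0+\tau v$ with $\|v\|=1$, and use primes for derivatives in $\tau$. The functions below are continuous, and differentiable at all but finitely many $\tau$. Note that $|R'|\leq1$.

Suppose first that $-1<\beta\leq0$. By (\ref{eqR}),
$$\bigl(R^\beta\langle s-y,v\rangle\bigr)'=R^\beta\left(1+\beta R'\,\frac{\langle s-y,v\rangle}{R}\right)\geq0.$$
Since $F$ is strictly convex, the function
$$R^\beta\langle T(s)-y,v\rangle=R^\beta\langle s-y,v\rangle+\alpha^{-1}\langle\nabla F(s),v\rangle$$
is strictly increasing. So the line contains at most one solution.

Suppose next that $0<\beta\leq4$. Let $r_i=\|s-x_i\|$ and $a_i=r_i'=\langle s-x_i,v\rangle/r_i$. Then
\begin{equation}\label{eqT}
\langle T(s),v\rangle'=1+\sum_i\left(\frac{r_i}{R}\right)^\beta\left[1+\beta\left(a_i^2-a_i\frac{r_iR'}{R}\right)\right].
\end{equation}
As $|r_iR'/R|\leq1$, each square bracket is at least $1-\beta/4\geq0$. Again the line contains at most one solution.

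Thus $\widehat A$ maps $\Omega$ into $\Omega$. It is injective because $T\widehat A$ is the identity, and it is continuous by the same compactness argument. The remaining statements follow from Lemmas \ref{lemKKT} and \ref{lemDual} with $y=T(s)$.
\end{pf}

We do not claim that the constant $6$ is best possible, but the proposition fails for all large $\alpha$. In the plane, let $X$ consist of $(7/8,0)$ and the four points of the unit circle with first coordinate $-1/4$ or $-1/8$. By symmetry $T(\tau,0)=(f(\tau),0)$ for a continuous function $f$. We have $f(0)=3/4-(7/8)^{\alpha-1}$, so $T(0,0)\in\Omega$. At $\tau=0$ the right derivative of $R$ is $1/4$, and by (\ref{eqT}) the right derivative of $f$ is
$$5-\frac{\beta}{32}+\left(\frac78\right)^\beta\left(1+\frac{39\beta}{32}\right).$$
This is negative for large $\beta$. Since $f(\tau)\to\infty$ as $\tau\to\infty$, the value $f(0)$ is taken a second time. The exclusion radius is what prevents such folding in Theorem \ref{mainT}.

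\section{Locating the centre in linear time}\label{secAlg}
For general $\alpha$ one cannot expect an elementary exact construction. With four nodes at $0$ and one at $1$ on a line, the centre is $1/(1+2^{1/(\alpha-1)})$, and for $\alpha=4$ constructing it amounts to doubling the cube. We therefore aim for high precision. We also avoid building the Voronoi diagram, whose size can be superlinear when $d\geq3$.

We work on a real RAM with arithmetic, comparisons, square roots, the function $t\mapsto t^\alpha$, and the integer part of numbers in $[0,n]$. Both $d$ and $\alpha$ are fixed. After translating and scaling we may assume that $X\subset[0,1/2]^d$ and $\Delta\geq1/2$.

The algorithm discards nodes from the maximum while keeping all of them in the sum. For a non-empty subfamily $Y$ of $X$ let
$$P_Y(s)=F(s)+\max_{x\in Y}\|s-x\|^\alpha,$$
and for a flat $L$ let $z(L,Y)$ be the minimiser of $P_Y$ on $L$. Put $\nu=\max\{2,\alpha\}$.

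\begin{lem}\label{lemGrow}
There is a constant $\gamma>0$ with the following property. If $z=z(L,Y)$ and $s\in L$ have norm at most $\rho$, where $\rho\geq\sqrt d$, then $P_Y(s)-P_Y(z)\geq\gamma\rho^{-1}\|s-z\|^\nu$.
\end{lem}
\begin{pf}
The function $P_Y-F$ is convex, and the directional derivative of $P_Y$ at $z$ towards $s$ is non-negative. Hence
$$P_Y(s)-P_Y(z)\geq F(s)-F(z)-\langle\nabla F(z),s-z\rangle.$$
Every node makes a non-negative contribution to the right side. At distance $r>0$ from $x_1$, the eigenvalues of the Hessian of $\|\cdot-x_1\|^\alpha$ are at least $\alpha\min\{1,\alpha-1\}r^{\alpha-2}$. So the contribution of $x_1$ is at least a constant times
$$\|s-z\|^2\int_0^1(1-t)\,r(t)^{\alpha-2}\,dt,\qquad r(t)=\|z+t(s-z)-x_1\|.$$
If $\alpha<2$ then $r(t)^{\alpha-2}\geq(2\rho)^{-1}$. If $\alpha\geq2$ we use $r(t)\geq|t-t_0|\,\|s-z\|$, which holds for a suitable real $t_0$. The integral $\int_0^1(1-t)|t-t_0|^{\alpha-2}dt$ has a positive lower bound independent of $t_0$.
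\end{pf}

Next we need to evaluate $F$ without visiting every node. We use hierarchical expansions, as in the methods of Barnes and Hut \cite{bh} and Greengard and Rokhlin \cite{gr}. A large branching factor keeps both the depth and the order of the expansions bounded.

\begin{lem}\label{lemEval}
Fix $E\geq1$. After $O(n)$ preprocessing, $F(s)$ can be evaluated to within $n^{-E}$ in $O(\sqrt n)$ time, for any $s$ with $\|s\|\leq n^E$.
\end{lem}
\begin{pf}
Let $b=\lceil n^{1/(4d)}\rceil$ and fix an integer $p>4d(1+E\alpha+E)$. For $0\leq\ell\leq p+1$, the \textit{cells} of level $\ell$ are the half-open grid cubes of side $b^{-\ell}$ in $[0,1)^d$. The cells containing a node are specified by $p+1$ digits in base $b^d$, so radix sort produces the tree of non-empty cells in $O(n)$ time. For each such cell, with centre $o$, we store the sums over its nodes $x$ of all monomials of degree less than $p$ in $x-o$. This also takes $O(n)$ time.

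Given $s$, call a cell of level $\ell$ \textit{distant} if $\|s-o\|\geq\sqrt d\,b^{1-\ell}$. Descend from the root, stopping at distant cells and at level $p+1$. At a distant cell, replace $x\mapsto\|s-x\|^\alpha$ by its Taylor polynomial of degree $p-1$ about $o$, and use the stored data to sum this over the cell in constant time. Here $\|x-o\|\leq\|s-o\|/(2b)$, so by homogeneity the error per node is $O(\|s-o\|^\alpha b^{-p})$. At a cell of level $p+1$ that is not distant, ignore its nodes, each of which contributes $O(b^{-p})$.

The total error is $O(n^{1+E\alpha}b^{-p})$. This is at most $n^{-E}$ unless $n$ is bounded by a constant, in which case we evaluate $F$ directly. On each level only $O(b^d)$ cells are not distant, so we visit $O(b^{2d})=O(\sqrt n)$ cells.
\end{pf}

We use two results of Megiddo \cite{meg}, both for fixed dimension $k$. The first is that linear and convex quadratic programs with $k$ variables and $m$ linear constraints can be solved in $O(m)$ time. The second is his \textit{multidimensional search}. Suppose that an oracle reports the position of an unknown point of $\RR^k$ relative to any query hyperplane. Then, given $m$ hyperplanes, $O(1)$ queries and $O(m)$ further time determine the position of the point relative to a fixed positive fraction of them.

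The following procedure follows his prune and search scheme. The new difficulty is that queries cannot be answered exactly. We will show that a query which is too close to decide already yields a good enough point.\\

\noindent\textbf{Algorithm}\\
\textbf{Input}: a flat $L$, a subfamily $Y$ and a precision\\
\textbf{Output}: a point of $L$ close to $z(L,Y)$\\
\texttt{-\hspace{0.5cm}If $L$ is a point then return it}\\
\texttt{-\hspace{0.5cm}While $|Y|>1$ do}\\
\texttt{-\hspace{1.5cm}Pair up the nodes of $Y$}\\
\texttt{-\hspace{1.5cm}Run multidimensional search on their bisectors in $L$}\\
\texttt{-\hspace{1.5cm}Delete the nearer node of every resolved pair}\\
\texttt{-\hspace{0.5cm}Find each coordinate of $z(L,Y)$ by bisection}\\
\texttt{-\hspace{0.5cm}To answer a query $H$, recurse on $H$ and two translates;}\\
\texttt{\phantom{-}\hspace{0.5cm}if this is inconclusive, return the point found on $H$}

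\begin{lem}\label{lemSearch}
Fix $k\leq d$ and $E\geq1$. After $O(n)$ preprocessing of $X$, the following can be done in $O(|Y|+\sqrt n\log^kn)$ time. Given $Y$ and a $k$-dimensional flat $L$ at distance at most $n^E$ from the origin, find a point of $L$ within $n^{-E}$ of $z=z(L,Y)$.
\end{lem}
\begin{pf}
We use induction on $k$, for all $E$ at once. The case $k=0$ is trivial. Let $o$ be the point of $L$ nearest to the origin. Since $\|z-x_1\|^\alpha\leq P_Y(z)\leq P(o)$, both $o$ and $z$ lie in a ball $B$ about the origin of radius $n^{O(1)}$. Here and below, exponents depend only on $d$, $\alpha$ and $E$.

\textit{Queries.} Let $H$ be a hyperplane of $L$. We show how either to certify that $z$ lies strictly on one side of $H$, or to find a point within $n^{-E}$ of $z$. If $H$ misses $B$ then $z$ is strictly on the same side as $o$. Otherwise let $u$ be a unit normal to $H$ within $L$, and put
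$$H_\tau=H+\tau u,\qquad\varphi(\tau)=\min_{s\in H_\tau}P_Y(s).$$
The function $\varphi$ is convex, and it is minimal at the value $\tau^*$ with $z\in H_{\tau^*}$.

For $|\tau|\leq1$ the point $z(H_\tau,Y)$ has norm $n^{O(1)}$, by the argument used for $z$. Choose a ball $U$ about the origin, of radius $n^{O(1)}$, that contains the unit balls about $z$ and about all these points. By Lemma \ref{lemGrow} there is $N=n^{O(1)}$, $N\geq1$, such that $|\tau^*|\leq N$, the function $P_Y$ is $N$-Lipschitz on $U$, and
\begin{equation}\label{eqGrow}
P_Y(s)-P_Y(z)\geq N^{-1}\|s-z\|^\nu\qquad\text{for }s\in L\cap U.
\end{equation}
Let $\sigma=(n^{-E}/2)^\nu/(4N^2)$. For $\tau\in\{-\sigma,0,\sigma\}$ use the induction hypothesis, with a larger fixed exponent, to find $s_\tau\in H_\tau$ within $\sigma^2/(2N)$ of $z(H_\tau,Y)$. Evaluate $P_Y(s_\tau)$ to within $\sigma^2/2$, using Lemma \ref{lemEval} for $F$ and a scan of $Y$ for the maximum. The result $\widetilde\varphi(\tau)$ is within $\sigma^2$ of $\varphi(\tau)$.

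If $\widetilde\varphi(\sigma)<\widetilde\varphi(0)-2\sigma^2$ then $\varphi(\sigma)<\varphi(0)$, and so $\tau^*>0$. The same test at $-\sigma$ certifies $\tau^*<0$. Suppose that both tests fail, so that $\varphi(\pm\sigma)\geq\varphi(0)-4\sigma^2$. If $|\tau^*|\geq\sigma$ then convexity gives $\varphi(0)-\varphi(\tau^*)\leq4\sigma|\tau^*|\leq4N\sigma$. If $|\tau^*|<\sigma$ then $\varphi(0)\leq P_Y(z-\tau^*u)\leq\varphi(\tau^*)+N\sigma$. In both cases (\ref{eqGrow}) gives
$$\|z(H,Y)-z\|\leq(4N^2\sigma)^{1/\nu}=n^{-E}/2.$$
Hence $\|s_0-z\|\leq n^{-E}$, and we stop and return $s_0$. A query takes $O(|Y|+\sqrt n\log^{k-1}n)$ time.

\textit{Pruning.} Form $\lfloor|Y|/2\rfloor$ disjoint pairs from $Y$. For a pair $x,x'$ the function $\|s-x\|^2-\|s-x'\|^2$ is affine in $s$. If it is constant on $L$ then one of the two nodes can be deleted without changing $P_Y$ on $L$. Otherwise it vanishes on a hyperplane of $L$. Apply multidimensional search to these hyperplanes, and suppose that no query stops the algorithm. All the answers are strict, so they are valid for every point of $L$ near $z$. In each resolved pair we therefore know a node that is nearer than its partner throughout a neighbourhood of $z$ in $L$. Deleting these nodes leaves $P_Y$ unchanged on that neighbourhood, so by convexity $z$ is still the minimiser on $L$.

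Each round makes $O(1)$ queries and deletes a fixed fraction of $Y$. After $O(\log n)$ rounds one node remains, and the total time so far is $O(|Y|+\sqrt n\log^kn)$.

\textit{Bisection.} Choose orthonormal coordinates on $L$ with origin $o$. Each coordinate of $z$ lies in a known interval of length $n^{O(1)}$. So $O(\log n)$ further queries either stop the algorithm or determine every coordinate to within $n^{-E}/k$. They take $O(\sqrt n\log^kn)$ time.

The recursion has depth at most $d$, so one structure from Lemma \ref{lemEval}, with a sufficiently large fixed exponent, serves all the calls.
\end{pf}

\begin{thm}\label{thmAlg}
Fix $d$ and $\alpha>1$. There are deterministic algorithms, with input $X$ in any order, that achieve the following.
\begin{enumerate}
\item For each fixed $K$, a point within $n^{-K}\Delta$ of $s^*$ is found in $O(n)$ time.
\item If $\alpha>2$ and $K\geq2$ is part of the input, such a point is found in $O(n\log K)$ time.
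\item If $\alpha$ is an even integer, $s^*$ is found exactly in $O(n)$ time, under the usual convention that polynomial systems of constant size are solved in constant time.
\end{enumerate}
\end{thm}
\begin{pf}
The first statement is Lemma \ref{lemSearch} with $L=\RR^d$, $Y=X$ and $E=\max\{1,K+1\}$.

For the second we continue with the constrained Newton method \cite{lp}. Let
$$\Phi(s,v)=F(s)+(\|s\|^2+v)^{\alpha/2},\qquad\Pi=\{(s,v):v\geq\|x_j\|^2-2\langle x_j,s\rangle\ \text{for all }j\}.$$
On the polyhedron $\Pi$ we have $\xi:=\|s\|^2+v\geq R(s)^2\geq1/16$, and $\Phi$ is minimised at $\zeta^*=(s^*,R(s^*)^2-\|s^*\|^2)$. The second derivative of $\Phi$ in the direction $(h,\eta)$ is at least
$$\alpha\xi^{\alpha/2-1}\|h\|^2+\tfrac\alpha2\left(\tfrac\alpha2-1\right)\xi^{\alpha/2-2}\bigl(2\langle s,h\rangle+\eta\bigr)^2.$$
So on the part of $\Pi$ within distance $1$ of $\zeta^*$, the eigenvalues of $\nabla^2\Phi$ are at least a positive constant. On the same set $\nabla^2\Phi$ is H\"older continuous with exponent $\theta=\min\{1,\alpha-2\}$ and constant $O(n)$. This is because the Hessian of $\|\cdot\|^\alpha$ is homogeneous of degree $\alpha-2$ and smooth away from $0$.

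Given $\zeta$ in this set, let $\zeta'$ minimise over $\Pi$ the second order Taylor polynomial of $\Phi$ at $\zeta$. This quadratic program takes $O(n)$ time. With $W=\nabla^2\Phi(\zeta)$, optimality of $\zeta'$ and of $\zeta^*$ gives
$$\langle\nabla\Phi(\zeta)+W(\zeta'-\zeta),\zeta^*-\zeta'\rangle\geq0,\qquad\langle\nabla\Phi(\zeta^*),\zeta'-\zeta^*\rangle\geq0.$$
Adding these inequalities, we obtain
$$\langle W(\zeta'-\zeta^*),\zeta'-\zeta^*\rangle\leq\langle\nabla\Phi(\zeta^*)-\nabla\Phi(\zeta)-W(\zeta^*-\zeta),\zeta'-\zeta^*\rangle.$$
Hence $\|\zeta'-\zeta^*\|\leq n^e\|\zeta-\zeta^*\|^{1+\theta}$ for a constant $e\geq1$. The first statement supplies a starting point $(s,R(s)^2-\|s\|^2)\in\Pi$ with error at most $n^{-2e/\theta}$. From there each step turns an error $\delta$ into one of at most $\delta^{1+\theta/2}$, so $O(\log K)$ steps suffice.

For the third statement, $F$ is a polynomial with $O(1)$ coefficients, which we compute in $O(n)$ time. We show by induction on $\dim L$ that $z=z(L,Y)$ can then be found exactly in $O(|Y|)$ time. If $|Y|=1$ this is a polynomial system of constant size. Otherwise we prune as before, and answer a query $H$ by computing $z_0=z(H,Y)$ exactly. By convexity, $z$ lies strictly on a given side of $H$ if and only if some direction $h$ parallel to $L$ and pointing to that side satisfies
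$$\bigl\langle\nabla F(z_0)+\alpha\|z_0-x\|^{\alpha-2}(z_0-x),h\bigr\rangle<0$$
for all the nodes $x$ of $Y$ that are farthest from $z_0$. This is a linear programming test in fixed dimension. If neither side passes then $z=z_0$. Each query takes $O(|Y|)$ time, and $|Y|$ decreases geometrically.
\end{pf}

The third statement is a fairly direct use of Megiddo's technique. For $\alpha=2$ it follows at once from his result on quadratic programs, since $\Phi$ is then quadratic. The main content of the theorem lies in the exponents for which $F$ is not a polynomial.

\section{A brief look at several cluster-heads}\label{secMany}
The motivation in \cite{brt} is the design of networks with more than one cluster-head. Suppose that $X$ is partitioned into non-empty clusters $X_1,\dots,X_q$, and that a graph on $\{1,\dots,q\}$ prescribes which heads must communicate. Writing $a\sim a'$ for adjacency, the power of the network with heads $s=(s_1,\dots,s_q)$ is
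$$\sum_{a=1}^q\sum_{x\in X_a}\|s_a-x\|^\alpha+\sum_{a=1}^q\max\bigl\{\|s_a-p\|^\alpha:p\in X_a\cup\{s_{a'}:a'\sim a\}\bigr\}.$$
This function is strictly convex on $\RR^{qd}$, so its minimiser is unique.

\begin{props}
For fixed $d$, $\alpha>1$, $q$ and $K$, the optimal heads can be located to within $n^{-K}\Delta$ in $O(n)$ time.
\end{props}
\begin{pf}
We run the algorithm of Lemma \ref{lemSearch} in $\RR^{qd}$. Now $F$ is the double sum, $Y$ is a subfamily meeting every cluster, and $P_Y$ uses $Y\cap X_a$ in place of $X_a$ in the $a$-th maximum. Lemma \ref{lemGrow} and the bound on the norm of $z$ are obtained by using one node of each cluster in place of $x_1$. Lemma \ref{lemEval} is applied to each cluster, with $b$ still defined from the total number $n$ of nodes. On balls of radius $n^{O(1)}$ about the origin, $P_Y$ is still $n^{O(1)}$-Lipschitz. Queries and bisection are therefore unchanged.

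For pruning we pair nodes only within a cluster. For $x,x'\in X_a$ the function $\|s_a-x\|^2-\|s_a-x'\|^2$ is affine in $s$, so the same argument applies. There are at least $(|Y|-q)/2$ pairs, and hence each round deletes a fixed fraction of $Y$ until one node per cluster remains.
\end{pf}

\section{Conclusion}
The Delaunay-Voronoi description of the min-power centre does not depend on quadratic cost or on the plane. It holds for every path loss exponent $\alpha>1$, and for general cost functions, once the contracted triangulation is allowed to bend. In fixed dimension the centre can also be located in linear time to any fixed inverse polynomial precision. We leave open the largest exponent for which Proposition \ref{propClosed} holds, and whether the $O(n\log K)$ bound of Theorem \ref{thmAlg} extends to $1<\alpha<2$. For several cluster-heads we have given an algorithm for a prescribed topology, but no analogue of Theorem \ref{mainT}.

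\end{document}
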